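# A Nearly Linear Lower Bound for Deterministic Network Discovery with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a known graph, a deterministic greedy algorithm approximates the smallest resolving set within a factor $O(\ln n)$. In Network Discovery the graph is unknown. A query at a node returns either the distances from that node or, in a stronger model, all shortest paths from it. We prove that for every deterministic algorithm and every sufficiently large $n$, there is a connected $n$-node graph that can be verified with $O(\ln n)$ distance queries, but on which the algorithm needs $\Omega(n/\ln^9 n)$ queries even in the stronger model. Hence the deterministic competitive ratio lies between $\Omega(n/\ln^{10}n)$ and $n$ in both models. The previous lower bounds were $\Omega(\sqrt n)$ for distance queries and $3$ for the stronger queries. We also show that a deterministic algorithm making $o(n/\ln^9 n)$ such queries cannot approximate the metric dimension within a factor $o(n/\ln^9 n)$.

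**Index Terms**— Network discovery, Resolving set, Metric dimension, Competitive ratio, Deterministic lower bound

## 1 Introduction

Minimum Resolving Set is a classical covering problem. Given a connected graph $G=(V,E)$ with $n$ nodes, a node $q$ *resolves* two nodes $x,y$ if $dis(q,x)\ne dis(q,y)$. Let $f(Q)$ be the number of pairs resolved by some node of $Q$. The *metric dimension* of $G$ is

$$\dim(G)=\min_{Q\subseteq V}\Big\{|Q| : f(Q)=\binom n2\Big\}.$$

The function $f$ is non-decreasing and submodular, so the greedy algorithm has ratio $O(\ln n)$ [1]. A different potential function gives $(1+o(1))\ln n$ [2]. Zhang and Zhong [3] extend the greedy analysis to several quasi-submodular constraints and apply it to sets that are both resolving and dominating.

These algorithms are deterministic, but they read the entire graph. In network mapping the graph is unknown, and each measurement from a node has a cost. Network Discovery asks to determine the graph with as few measurements as possible. It has two standard models.

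(i): Layered-graph queries [4]. A query at $q$ returns all edges on shortest paths from $q$. The offline optimum is exactly $\dim(G)$. Beerliova et al. [4] gave a randomized $O(\sqrt{n\ln n})$-competitive algorithm and a deterministic lower bound of $3$. Sen and Muralidhara [6] simulated the greedy algorithm by random sampling and obtained a Monte Carlo algorithm with ratio $O(\ln^2 n)$.

(ii): Distance queries [5]. A query at $q$ returns only the distances from $q$. Erlebach et al. [5] gave a randomized $O(\sqrt{n\ln n})$-competitive algorithm and a deterministic lower bound of $\Omega(\sqrt n)$.

To the best of our knowledge, these deterministic lower bounds have not been improved. They leave open whether the greedy guarantee has a deterministic counterpart for unknown graphs. We show that no deterministic algorithm improves on the trivial ratio $n$ by more than a polylogarithmic factor. The contributions of this paper are the following.

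- Construct an adversary that withstands $\Omega(n/\ln^9 n)$ layered-graph queries and then exhibits a graph verifiable by $O(\ln n)$ distance queries.
- Determine the deterministic competitive ratio of Network Discovery on general connected graphs, in both models, up to a factor $O(\ln^{10}n)$.
- Prove that a deterministic algorithm needs $\Omega(n/\ln^9 n)$ such queries to distinguish metric dimension $O(\ln n)$ from metric dimension $\Omega(n/\ln^8 n)$.

The starting point is a folklore adversary for covering problems: every inspected constraint is satisfied by exactly the candidates not yet inspected. Encoding $T$ such constraints separately takes about $T^2$ nodes. We instead let successive constraints share their representation, using path copying from persistent data structures [7]. This creates two difficulties. A query must not expose the unused parts of the structure, although it sees a whole shortest-path graph. Moreover, the structure itself must be verifiable with few queries. We handle the first by a metric in which a path that turns back carries no information. We handle the second by three groups of structures that certify one another cyclically. Labeling nodes by binary words is standard in hardness proofs for metric dimension (see [2, 4]), and our marking condition is a variant of superimposed codes [8].

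## 2 Preliminaries

All graphs are simple and connected, and have a known node set $V$ with $|V|=n\ge3$. The answer to a layered-graph query at $q$ is equivalent to the function $dis(q,\cdot)$ together with all edges whose ends have different distances from $q$.

**Definition 1.** (*Verification and discovery*). A set $Q\subseteq V$ *verifies* $G$ in a query model if no other connected graph on $V$ gives the same answers on $Q$. The least size of such a set is denoted by $opt_L(G)$ for layered-graph queries and by $opt_D(G)$ for distance queries. A *discovery algorithm* chooses queries adaptively until they verify the unknown graph. Its *competitive ratio* is the maximum, over $n$-node graphs, of its number of queries divided by the optimum in its model.

Remarks:

(i) Only queries are counted. The algorithm may use unlimited computation.

(ii) Querying every node gives competitive ratio at most $n$ in both models.

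The next notion comes from the description of distance queries in [5].

**Definition 2.** (*Certificate*). A *predecessor* of $y$ with respect to $q$ is a neighbor $x$ of $y$ with $dis(q,x)=dis(q,y)-1$. The node $q$ *certifies* an edge if one end is the only predecessor of the other. It certifies a non-edge $xy$ if $|dis(q,x)-dis(q,y)|\ge2$.

In particular, $q$ certifies every pair that contains $q$.

**Lemma 1.** *The following statements hold.*

(i) *If $dis(q,x)=dis(q,y)$, then inserting or deleting the edge $xy$ does not change the answer to a layered-graph query at $q$.*

(ii) *If every pair of nodes is certified by some node of $Q$, then $Q$ verifies $G$ with distance queries.*

(iii) $\dim(G)\le opt_L(G)\le opt_D(G)$.

*Proof.* (i) An edge inside one distance layer lies on no shortest path from $q$ and creates no shorter path. It is also not reported.

(ii) Let $G'$ give the same distances from $Q$. A certified non-edge cannot be an edge of $G'$, so $G'\subseteq G$. Suppose $x$ is the only predecessor of $y$ with respect to $q\in Q$. Since $y$ needs a predecessor in $G'$, the edge $xy$ belongs to $G'$. Hence $G'=G$.

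(iii) The first inequality follows from (i). The second holds because a layered-graph answer determines the distances. $\square$

## 3 Adversary algorithm

Fix a sufficiently large integer $h$ and put

$$N=2^h,\qquad \rho=4h+7,\qquad k=8h,\qquad T=\Big\lfloor \frac{N}{4(h+1)}\Big\rfloor .$$

### 3.1 The graphs

A *wire* of length $L$ is a path of $L$ edges whose interior nodes are new. Only the links defined below depend on the queries. Everything else may be disclosed in advance.

**Base.** Take nodes $o$ and $a_{\gamma,\ell}$, for $\gamma\in\mathbb Z_3$ and $0\le\ell\le h+1$. We call them *anchors*. For each $\gamma$, join consecutive members of the sequence

$$a_{\gamma,0},\ a_{\gamma,1},\ \dots,\ a_{\gamma,h+1},\ o$$

by wires of length $\rho$. The result is a tree $B$ with three *arms*. *Inward* means toward $o$.

**Cells.** A *type* is a pair $(\gamma,j)\in\mathbb Z_3\times\{1,\dots,k\}$. For every type $(\gamma,j)$ and every *level* $\ell\in\{0,\dots,h\}$, create $2N$ *cells*. Each contains the following nodes, called *ports*. Every port $y$ has a type and an anchor $a(y)$.

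- One *inlet*, of type $(\gamma,j)$ and with anchor $a_{\gamma,\ell}$.
- Three *outlets*, of type $(\gamma,j)$ and with anchor $a_{\gamma,\ell+1}$.
- For every type $(\gamma',j')$, one *hub* of that type, with anchor $a_{\gamma',h+1}$.

We say that a port is on the arm containing its anchor. Ports come in two *kinds*. Inlets and outlets of level $h$ are *sockets*: that is, every inlet is a socket, and so is every outlet of a level-$h$ cell. All other outlets and all hubs are *plugs*.

**Labels.** There are $O(h^3N)$ ports, so we can give them distinct binary words of length $2h$. Identify $\{1,\dots,k\}$ with the triples (position in the word, bit, kind). Let $\Lambda(y)$ consist of the $2h$ triples that agree with the word and the kind of $y$. Then $\Lambda(y)\not\subseteq\Lambda(y')$ for $y\ne y'$, and ports of different kinds have disjoint label sets.

**Wires at ports.** Add the following wires.

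- A *stem* of length $\rho$ joins each port $y$ to $a(y)$.
- A *spoke* of length $\rho+3$ joins each inlet to each outlet of the same cell.
- For each port $y$ on arm $\gamma+1$ and each $j\in\Lambda(y)$, a *bridge* joins $y$ to the hub of type $(\gamma,j)$ in the same cell. Its length is $dis_B(a_{\gamma,h+1},a(y))+\rho$.

**Links.** A *link* is a single edge between a plug and a socket of the same type and with the same anchor. Each plug will lie in at most one link.

Let $H$ be the graph constructed so far, with any such set of links. It has $O(h^6N)$ nodes. Every node is within distance $2(h+4)\rho$ of $o$, so the diameter of $H$ is at most

$$D=4(h+4)\rho .$$

**Legs.** Add a node $g$. Join each non-port node of $H$ to $g$ by one wire of length $D$, and join each port to $g$ by two wires of length $D+1$. These wires are *legs*, and their interior nodes are *leg nodes*. The *depth* of a leg node is its distance from $g$ along the leg.

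Add $O(h)$ nodes called *tags*. Each tag is adjacent to the depth-one nodes of some legs, which it *marks*. We require two properties.

(M1) Every tag marks exactly one of the two legs of each port.

(M2) Let $\lambda$ be a leg, and let $F$ be either one other leg or a set of at most three other legs of non-ports. Then some tag marks $\lambda$ and no member of $F$.

To obtain them, let each tag independently mark each leg of a non-port with probability $1/2$, and one uniformly chosen leg of each port. A given requirement in (M2) is met by a given tag with probability at least $1/16$. There are $2^{O(h)}$ requirements, so $O(h)$ tags suffice by the union bound.

The graph now has $O(h^8N)$ nodes. Given $n$, choose the largest $h$ for which it has at most $n$ nodes, and attach a pendant path to $g$ to reach exactly $n$. Call the result $G$. Then

$$h=\Theta(\ln n),\qquad N=\Omega(n/\ln^8n),\qquad T=\Omega(n/\ln^9n).\tag{1}$$

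We next describe distances in $G$. A *route* from a port $x$ to a port $y$ is a walk made of whole spokes, bridges and links. Its *image* is the walk in $B$ obtained by replacing each piece by the path between the anchors of its ends. Its *excess* is its length minus $dis_B(a(x),a(y))$. A route is *short* if its excess is less than $2\rho$, and $x$ *sees* $y$ if a short route joins them. Define

$$\beta(x,y)=2\rho+dis_B(a(x),a(y)).$$

Let $\sigma(x,y)$ be $2\rho$ minus the least excess of a route if $x$ sees $y$, and $0$ otherwise.

Each node has a set of *sources*. A port is its own source. The sources of an interior node of a wire of $H$ are the ends of that wire that are ports. A leg node has the sources of the node of $H$ at the end of its leg. Other nodes have no sources. If a node has sources, they lie in one cell, called its *home*.

**Lemma 2.** *For every set of links, the following statements hold.*

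(i) *Distances between nodes of $H$ are the same in $H$ and $G$. Every port $y$ has distance $D+1$ from $g$ and from every tag, and distance $dis_B(a,a(y))+\rho$ from an anchor $a$.*

(ii) *For ports $x,y$, we have $dis(x,y)=\beta(x,y)-\sigma(x,y)$. The image of a short route is a path, and the excess of such a route is*
$$\#\text{links}+3\cdot\#\text{spokes}+\rho\cdot\#\text{bridges}.$$

(iii) *If two ports have the same anchor and neither is seen by a source of $q$, then they have the same distance from $q$.*

*Proof.* (i) A path that leaves $H$ and returns has length at least $2D$, which proves the first assertion. A path from $g$ or a tag first enters $H$ at a non-port after at least $D$ steps, or at a port after at least $D+1$ steps. Together with (M1), this gives the second assertion.

Map each port to its anchor and each anchor to itself. Every wire or link of $H$ is at least as long as the distance in $B$ between the images of its ends, and a stem is longer by $\rho$. A path from an anchor to a port contains a stem. This gives the lower bound in the third assertion, and the path through $B$ attains it.

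(ii) A path in $H$ between two ports is a route unless it visits an anchor. In that case it contains two stems, so its length is at least $\beta(x,y)$. The path through $B$ attains this value, and the distance formula follows. If the image of a route is not a path, it traverses some wire of the tree $B$ in both directions, so the excess is at least $2\rho$. If the image is a path, the excess is the sum of the excesses of the pieces.

(iii) For a port $q$ this follows from (ii). For anchors, tags and $g$ it follows from (i), and it then follows for the pendant path. If $q$ is interior to a wire of $H$, its distance to a port is determined by the distances to that port from the two ends of the wire. Finally, let $q$ have depth $i$ on a leg of length $L$ ending at $x\in H$. Its distance to a port $y$ is $\min\{L-i+dis(x,y),\ i+D+1\}$, so the assertion follows from the assertion for $x$. $\square$

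### 3.2 Answering the queries

For each type, the adversary keeps a complete binary tree of *slots*, with $N$ leaves at level $0$ and the root at level $h$. A cell is *fresh*, *active* or *retired*. An active cell occupies a slot of its own type and level. We continue to associate it with that slot after it retires.

Initially, put one cell in every slot, and link each inlet above level $0$ to an outlet of each of the two cells in the child slots. All other cells are fresh.

A port is *free* if it belongs to a fresh cell, or if it is an unlinked outlet or hub of an active cell. Each query is processed by one round of Algorithm 1.

---

**Algorithm 1** ADV (one round)

**Input:** A queried node $q$

**Output:** The answer to the layered-graph query at $q$

1. Let $R$ consist of the active root cells of all types.
2. If $q$ has a fresh home, add it to $R$. If $q$ has a home associated with a slot, let $\Pi$ be the path from that slot to the root of its tree. Add to $R$ every active cell whose slot is in $\Pi$ or is a child of a slot in $\Pi$.
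3. While some active cell outside $R$ has no free outlet and the active cell in its parent slot is in $R$, add it to $R$.
4. Link every hub of every cell in $R$ to the first outlet of the active root cell of that hub's type.
5. Answer the query in the current graph.
6. Retire all cells in $R$. Put a fresh cell in each vacated slot above level $0$. Vacated leaf slots remain empty.
7. Link the inlet of each newly active cell to a free outlet of each active cell in a child slot.

---

The active cells in $R$ are closed under taking parents, and step 3 guarantees the outlets needed in step 7. Thus the following properties hold between rounds.

(S1) Each active inlet above level $0$ is linked to an outlet of every active cell in a child slot.

(S2) Each link without a hub joins an outlet to an inlet, and the slot of the inlet's cell is the parent of the slot of the outlet's cell.

(S3) The linked hubs are exactly those of retired cells. Fresh cells have no links, and the outlets of active root cells are unlinked.

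Let $G^-$ be the graph after $T$ rounds. Obtain $G^+$ from it by linking every free hub to the first outlet of the active root cell of that hub's type.

**Lemma 3.** *For any $T$ queries, algorithm ADV has the following properties.*

(i) *At least $N/4$ cells of each type and level remain fresh, and for each type some leaf cell remains active throughout.*

(ii) *At step 5, no source of $q$ sees a free port of a cell outside $R$.*

(iii) *All $T$ answers are correct in both $G^-$ and $G^+$.*

*Proof.* (i) Fix a type, and let $r_\ell$ count its active cells of level $\ell$ that retire. The following estimates hold for every initial sequence of rounds, so they also show that fresh cells never run out.

We have $r_h\le T$. At a level $\ell<h$, step 2 selects at most two active cells per round. A cell selected in step 3 has three linked outlets, and at least two of these links were created in step 7. Step 7 creates at most $2r_{\ell+1}$ links between levels $\ell$ and $\ell+1$ in total. Hence

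$$r_\ell\le 2T+r_{\ell+1},\qquad\text{and so}\qquad r_\ell\le2(h+1)T\le N/2 .$$

In particular, some leaf cell is never retired. At each level, at most $N$ cells are used initially, at most $N/2$ are used as replacements, and at most $T\le N/4$ are retired while fresh. At least $N/4$ remain fresh.

(ii) Suppose a short route leads from a source of $q$ to a free port $y$ of a cell $w\notin R$. The home of $q$ is either retired or in $R$, so it is not $w$. The route therefore uses a link. Let $y_0$ be the port at which its last link ends, so that the rest of the route stays in $w$.

Since $w$ has a link and is outside $R$, it is active and is not a root cell. Its hubs are unlinked, so $y_0$ is its inlet or a linked outlet. Also $y_0\ne y$.

We claim that the piece following $y_0$ starts inward. The only alternative is a spoke from an outlet to the inlet of $w$. That inlet is not free, so the route would continue from it by a spoke or a bridge, and both start inward. The image would then turn back, contrary to Lemma 2(ii).

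The image is a path in $B$ that leaves $a(y_0)$ inward. Hence the part of the route up to $y_0$ uses only links and inward spokes. Since $w$ is not a root cell, $a(y_0)=a_{\gamma,\ell}$ with $\ell\le h$. This part therefore contains no hub. Its first link is at a port of the home of $q$, so by (S2) that home has a slot and $\Pi$ is defined.

Every port on this part has one of two forms:

- an inlet of a cell whose slot is in $\Pi$;
- an outlet of a cell whose slot is in $\Pi$ or is a child of a slot in $\Pi$.

Indeed, the first port has one of these forms. An inward spoke preserves the property, and so does a link by (S2). Applying this to $y_0$ shows that step 2 put $w$ in $R$, a contradiction.

(iii) We maintain the following invariant between rounds: any two free ports with the same anchor have the same distance from every node queried so far.

Every link created in a round joins two ports that were free at its beginning. By Lemma 1(i), these links preserve all earlier answers, including all earlier distances. By (ii) and Lemma 2(iii), free ports outside $R$ with the same anchor are also equidistant from the current query. The links of step 7 join only such ports, so they preserve the current answer as well. All ports that are free after the round are among these ports, so the invariant persists.

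Finally, the links added to obtain $G^+$ join free ports with the same anchor. They also preserve every answer. $\square$

### 3.3 Verifying the final graph

In this subsection all distances are taken in $G^+$. For each type $(\gamma,j)$, let $q_{\gamma,j}$ be the inlet of a leaf cell of that type which remained active throughout. These nodes read the labels of the ports on the next arm.

**Lemma 4.** *Let $q=q_{\gamma,j}$, and let $y$ be a port on arm $\gamma+1$. Let $t$ be the least number of links in a walk consisting only of links that joins $y$ to a port whose label set contains $j$, with $t=\infty$ if there is none. Then:*

(i) $dis(q,y)=\beta(q,y)-\max\{0,3-t\}$.

(ii) *Let $W$ be a wire of $H$ between $y$ and another node $e$. Unless $W$ is a bridge and $e$ is a hub of type $(\gamma,j)$, we have $dis(q,e)+|W|\ge\beta(q,y)$.*

*Proof.* (i) Every hub of type $(\gamma,j)$ was linked to a root cell while that root was active. At that time (S1) connected the leaf cell of $q$ to this root, and links are never deleted. So there is a route from $q$ to the hub with $h+1$ inward spokes and $h+1$ links. Its excess is $4(h+1)=\rho-3$. Continuing along a bridge and then along $t$ links gives a route to $y$ of excess $2\rho-3+t$.

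Conversely, consider a short route from $q$ to $y$. Its image passes through $o$ exactly once, so it has exactly one bridge, which leads from arm $\gamma$ to arm $\gamma+1$. A bridge between these arms has its hub end on arm $\gamma$. Spokes and links preserve types, so this hub has type $(\gamma,j)$. Hence the bridge ends at a port whose label set contains $j$.

Before the bridge, the route uses $h+1$ inward spokes. Each ends at an outlet, and so must be followed by a link. The excess at the end of the bridge is therefore at least $2\rho-3$. The remainder can contain no spoke, so it consists of at least $t$ links. Now apply Lemma 2(ii).

(ii) For a stem, Lemma 2(i) gives equality. Otherwise $e$ is a port. Let $\varepsilon$ be the excess of $W$. By the triangle inequality in $B$,

$$dis(q,e)+|W|\ge\beta(q,y)-\sigma(q,e)+\varepsilon .$$

If $W$ is a spoke, then $e$ is on arm $\gamma+1$, and (i) gives $\sigma(q,e)\le3=\varepsilon$. If $W$ is a bridge other than the excluded one, then $e$ does not have type $(\gamma,j)$. Every route from $q$ to $e$ then contains a bridge, so $\sigma(q,e)\le\rho=\varepsilon$. $\square$

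Let $Q$ consist of the anchors, the node $g$, the tags, the far end of the pendant path (if present), and all nodes $q_{\gamma,j}$. Then $|Q|=O(h)$.

**Lemma 5.** *The set $Q$ verifies $G^+$ with distance queries.*

*Proof.* By Lemma 1(ii), it suffices to certify every pair. Pairs meeting $Q$ are certified, and pairs meeting the pendant path are certified by its far end. The remaining nodes are ports, leg nodes, and interior nodes of wires of $H$. We call the last ones *plain*. A plain node has two neighbors in $H$ and one on its leg.

From $g$, a leg node has distance equal to its depth, a non-port of $H$ has distance $D$, and a port has distance $D+1$. From a tag $z$, the distances are as follows.

| Node | Distance from $z$ |
|---|---|
| $g$ or another tag | $2$ |
| depth $i$ on a marked leg | $i$ |
| depth $i$ on an unmarked leg | $i+2$ |
| non-port of $H$ with a marked leg | $D$ |
| port | $D+1$ |
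| other non-port of $H$, adjacent to a non-port of $H$ with a marked leg | $D+1$ |
| any other non-port of $H$ | $D+2$ |

Indeed, these values differ by at most one along each edge, and each is attained by a path from $z$.

We also use the following observation. If $q,x\in H$ and $u$ lies $s\le2$ steps from $x$ on a leg of $x$, then

$$dis(q,u)=dis(q,x)+s,\tag{2}$$

because a path through $g$ or a tag has length at least $2D-2\ge D+2$.

*Case 1: edges of legs.* An edge between two leg nodes is certified by $g$. The edge joining a leg to $H$ is certified by $o$, by (2).

*Case 2: other pairs without a port.* Two nonadjacent nodes on the same leg, including its end in $H$, are certified by $g$. For leg nodes of depths $i\le i'$ on different legs, choose a tag that marks the first leg and not the second. Their distances from it differ by $i'+2-i\ge2$.

It remains to consider a plain node $x$ and another node $u$, which is plain or lies on a leg other than that of $x$. Let $\lambda$ be the leg containing $u$, or ending at $u$ if $u$ is plain. By (M2), some tag $z$ marks $\lambda$ and no other leg of a non-port among $x$ and its two neighbors in $H$.

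- If $u$ is plain and adjacent to $x$, then $dis(z,u)=D$ and $dis(z,x)=D+1$. The other neighbors of $x$ have distance at least $D+1$, so $u$ is its only predecessor.
- If $u$ is plain and not adjacent to $x$, or lies on a leg of a port, then $dis(z,u)\le D$ and $dis(z,x)=D+2$.
- If $u$ lies on a leg of a non-port, then $dis(z,u)\le D-1$ and $dis(z,x)\ge D+1$.

In each case $z$ certifies the pair.

*Case 3: a port $y$ and a node $u$ that is neither a port with anchor $a=a(y)$ nor a non-port neighbor of such a port.* This pair is a non-edge, and $dis(a,y)=\rho$.

- If $u$ is a leg node of depth at most $D-1$, then $g$ certifies the pair.
- If $u$ is a port with another anchor, or is the depth-$D$ node on a leg of such a port, then $dis(a,u)\ge2\rho$.
- If $u$ is interior to a spoke or a bridge, then $dis(a,u)\ge\rho+2$.
- If $u$ is interior to a stem at $a$, then $dis(a,u)\le\rho-2$.
- Otherwise $u$ is interior to a wire of length $\rho$ with an anchor $a'\ne a$ as an end. Then $dis(a',u)<\rho$ and $dis(a',y)\ge2\rho$.

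Thus $g$ or an anchor certifies the pair.

*Case 4: a port $y$ and a node $u$ that is a port $y'$ with $a(y')=a(y)$ or a non-port neighbor of such a port $y'$.* Let $y$ be on arm $\gamma+1$. We use a node $q=q_{\gamma,j}$ with $j\in\Lambda(y)$. Write $\beta=\beta(q,y)=\beta(q,y')$. By Lemma 4(i),

$$dis(q,y)=\beta-3 .$$

If $j\notin\Lambda(y')$, then $dis(q,y')\ge\beta-2$, and Lemma 4(ii) applies to every wire of $H$ at $y'$. Together with (2), this gives

$$j\notin\Lambda(y')\ \Longrightarrow\ dis(q,v)\ge\beta-1\ \text{ for every non-port neighbor } v \text{ of } y'.\tag{3}$$

There are five possibilities.

(a) The node $u$ is a non-port neighbor of $y'\ne y$. Choose $j\in\Lambda(y)\setminus\Lambda(y')$. By (3), $q$ certifies the non-edge $yu$.

(b) The node $u$ is a non-port neighbor of $y$. By Case 1 we may assume that $u$ is plain, on a wire $W$. Since $|\Lambda(y)|\ge2$, we can choose $j$ so that Lemma 4(ii) applies to $W$. Then $dis(q,u)=\beta-2$, and the next node of $W$ has distance at least $\beta-2$. By (2), the leg neighbor of $u$ has distance $\beta-1$. So $y$ is the only predecessor of $u$.

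(c) The node $u=y'$ is a port of the same kind as $y$. The pair is a non-edge. Choose $j\in\Lambda(y)\setminus\Lambda(y')$. Ports linked to $y'$ have the other kind, so their label sets do not contain $j$. Lemma 4(i) gives $dis(q,y')\ge\beta-1$.

(d) The node $u=y'$ has the other kind and is not linked to $y$. By symmetry, let $y$ be the socket and $y'$ the plug. At most one socket $y''$ is linked to $y'$. Choose $j\in\Lambda(y)$, outside $\Lambda(y'')$ if $y''$ exists. Again $dis(q,y')\ge\beta-1$.

(e) The node $u=y'$ is linked to $y$. Again let $y$ be the socket, and take any $j\in\Lambda(y)$. Then $j\notin\Lambda(y')$ and $dis(q,y')=\beta-2$. The plug $y'$ has no other link, so by (3) its only predecessor is $y$.

All pairs are certified. $\square$

We can now prove the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large $n$ and every deterministic adaptive strategy for choosing layered-graph queries, there are two connected $n$-node graphs $G^-$ and $G^+$ such that*

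(i) *they give the same answers to the first $\lfloor cn/\ln^9n\rfloor$ queries of the strategy,*

(ii) $\dim(G^+)\le opt_L(G^+)\le opt_D(G^+)\le C\ln n$, *and*

(iii) $\dim(G^-)\ge cn/\ln^8n$.

*Proof.* Run the strategy against ADV for $T$ rounds, adding arbitrary queries if it stops earlier. By Lemma 3(iii) and determinism, the strategy makes these same queries and receives these same answers on each of the fixed graphs $G^-$ and $G^+$. With (1), this proves (i). Lemmas 1(iii) and 5 prove (ii).

For (iii), consider a fresh cell $w$ of $G^-$. It has no links, so no port outside $w$ sees a port of $w$. By Lemma 2(iii), two outlets of $w$ can be resolved only by a node whose home is $w$. There are at least $N/4$ fresh cells by Lemma 3(i), and each node has at most one home. Hence $\dim(G^-)\ge N/4$, and (1) completes the proof. $\square$

We remark that Theorem 1 gives the algorithm the stronger queries and gives the offline optimum only the weaker ones. One construction therefore serves both models. We have not optimized the powers of $\ln n$.

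## 4 Application

In this section we apply Theorem 1 to Network Discovery and to Minimum Resolving Set in an unknown graph.

### 4.1 Network Discovery

Recall that the earlier deterministic lower bounds are $3$ for layered-graph queries [4] and $\Omega(\sqrt n)$ for distance queries [5].

**Corollary 1.** *In each of the two query models, every deterministic discovery algorithm for connected $n$-node graphs has competitive ratio $\Omega(n/\ln^{10}n)$. The optimal deterministic ratio is therefore $n^{1-o(1)}$ in both models.*

*Proof.* An algorithm using distance queries is also a strategy for layered-graph queries that ignores part of each answer. Apply Theorem 1 to the algorithm. The graphs $G^-$ and $G^+$ are different, because their metric dimensions differ. So the first $\lfloor cn/\ln^9n\rfloor$ queries do not verify $G^+$. The optimum for $G^+$ is at most $C\ln n$ in either model. This proves the lower bound, and querying every node gives the upper bound $n$. $\square$

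Consequently, neither the $O(\ln^2n)$ ratio of [6] nor the $O(\sqrt{n\ln n})$ ratios of [4, 5] can be achieved deterministically. In the layered-graph model, randomization changes the ratio from nearly linear to polylogarithmic.

### 4.2 Minimum Resolving Set in an unknown graph

One may ask only for a small resolving set, without requiring that its nodes be queried or that the graph be discovered. One may even ask only for an estimate of $\dim(G)$. Call a number $s$ an *$\alpha$-estimate* if $\dim(G)\le s\le\alpha\dim(G)$.

**Corollary 2.** *Let $\alpha=o(n/\ln^9n)$. Suppose a deterministic algorithm accesses a connected $n$-node graph only through layered-graph or distance queries. Suppose it always returns an $\alpha$-estimate of the metric dimension, or always returns a resolving set of size at most $\alpha\dim(G)$. Then it makes $\Omega(n/\ln^9n)$ queries on some graph of metric dimension $O(\ln n)$.*

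*Proof.* The size of such a resolving set is an $\alpha$-estimate, so it suffices to treat estimates. Apply Theorem 1. If the algorithm makes at most $\lfloor cn/\ln^9n\rfloor$ queries on $G^+$, it returns the same number $s$ on $G^-$. Then

$$\frac{cn}{\ln^8n}\le\dim(G^-)\le s\le\alpha\dim(G^+)\le\alpha C\ln n,$$

which is impossible for large $n$. $\square$

In particular, any deterministic implementation of the greedy algorithms of [1, 2] through these queries must sometimes query $\Omega(n/\ln^9 n)$ nodes, even when the optimum has logarithmic size.

## 5 Conclusion

We have shown that the deterministic competitive ratio of Network Discovery on general connected graphs lies between $\Omega(n/\ln^{10}n)$ and $n$, for both layered-graph and distance queries. The same adversary shows that deterministic algorithms need $\Omega(n/\ln^9 n)$ queries even to approximate the metric dimension within a factor $o(n/\ln^9 n)$.

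The exact polylogarithmic factor remains open. Our graphs have nodes of large degree and have large domination number. The argument therefore does not settle the case of bounded degree, or the query version of the resolving and dominating problem considered in [3].
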